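# A Short Convergence Proof for the Derivative-Free MPRP Method with Its First Parameter Choice, and a Counterexample for the Second

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sabi'u, Muangchoo, Shah, Abubakar and Jolaoso proposed a modified Polak–Ribière–Polyak (MPRP) method for symmetric nonlinear equations, with two choices of a parameter. They stated that the gradient of the merit function tends to zero along a subsequence. For the first choice, we give a short proof that assumes only a continuous symmetric Jacobian and a bounded level set. The proof examines only iterations at which the length of the search direction drops by at most one, and it needs neither Lipschitz estimates nor a bound on the whole sequence of directions. For the second choice, which the original proof does not treat, a smooth example in two variables shows that the statement is false.

**Keywords:** symmetric systems; conjugate gradient method; nonmonotone line search; global convergence

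**MSC:** 90C30; 65H10

## 1. Introduction

We study the system

$$G(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and its Jacobian $J(x)$ is symmetric for every $x$. Stationarity conditions and saddle point problems lead to such systems. By symmetry, the merit function $g(x)=\frac12\|G(x)\|^2$ has gradient $\nabla g(x)=J(x)G(x)$. Li and Fukushima [1] used this to approximate $\nabla g$ by a difference of two values of $G$, and combined the approximation with a line search that permits small increases of $g$.

Conjugate gradient (CG) methods suit large instances of (1) because they store no matrices. Zhou [2] proved that the Polak–Ribière–Polyak (PRP) method converges for nonconvex minimization under an approximate descent line search. Zhou and Shen [3] gave an inexact PRP method for (1). Starting from the extended PRP parameter of Babaie-Kafaki and Ghanbari [4], Sabi'u et al. [5] introduced the MPRP method, with two formulas $\eta_k^{1*}$ and $\eta_k^{2*}$ for its free parameter. Their Theorem 1 asserts that

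$$\liminf_{k\to\infty}\|\nabla g(x_k)\|=0 \tag{2}$$

whenever a certain level set is bounded and $J$ is Lipschitz near it.

The proof in [5] assumes that (2) fails and splits into two cases according to the stepsizes. It uses Lipschitz estimates to show that the CG parameter tends to zero, bounds all the search directions by a geometric series, and finally takes a limit in a rejected line search test. To our knowledge, the earlier proofs in [2,3] also rest on Lipschitz estimates and a bound on all the directions. So does the related analysis in [6] (Lemma 3.3).

We reverse the order: we first select a subsequence and then work at its limit. The subsequence consists of iterations at which the length of the direction drops by at most one. There, a single inequality bounds the direction, and continuity replaces every other estimate. This selection is the only step of the proof that we claim as new. Summing the line search inequalities is standard [1]. The smallness of the PRP parameter after a short step is the idea behind Property (∗) of Gilbert and Nocedal [7]. Taking a limit in a rejected test is the classical argument for the Armijo rule [8]. The proof below uses no result from these works.

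The scope of the theorem needs a correction. The algorithm in [5] permits either formula, but the key estimate of its proof, Equation (52) there, concerns only $\eta_k^{1*}$. We prove (2) for $\eta_k^{1*}$, with a bounded level set and without the Lipschitz assumption. For $\eta_k^{2*}$, we show that (2) can fail under all the assumptions of [5], so no proof can cover that choice.

Section 2 recalls the method, Section 3 contains the proof, Section 4 gives the counterexample, and Section 5 concludes.

## 2. The MPRP Method and Its Parameter Choices

Write $G_k=G(x_k)$. The approximate gradient with difference step $\tau_k>0$ is

$$p_k=\frac{G(x_k+\tau_kG_k)-G_k}{\tau_k}. \tag{3}$$

Fix $\zeta_1,\zeta_2>0$, $a\in(0,1)$ and a positive sequence $\{\phi_k\}$ with $\phi=\sum_k\phi_k<\infty$. Given a direction $h_k$, the stepsize $t_k$ is the largest $t\in\{1,a,a^2,\dots\}$ such that

$$g(x_k+th_k)-g(x_k)\le-\zeta_1\|tG_k\|^2-\zeta_2\|th_k\|^2+\phi_kg(x_k). \tag{4}$$

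It exists when $G_k\neq0$, since the last term is then positive. Reference [5] writes $\tau_k=t_k$, whereas [1] uses the previous stepsize. To cover both, we allow any $\tau_0>0$ and any

$$0<\tau_k\le\max\{t_{k-1},t_k\},\qquad k\ge1.$$

With $s_k=t_kh_k$ and $y_k=p_{k+1}-p_k$, the directions are

$$h_0=-p_0,\qquad h_{k+1}=-p_{k+1}+\beta_kh_k,\qquad \beta_k=\frac{p_{k+1}^Ty_k-\eta_k\,p_{k+1}^Th_k}{\|p_k\|^2}. \tag{5}$$

### 2.1. The First Choice

The first formula of [5] is $\eta_k^{1*}=h_k^Ty_k/\|h_k\|^2$. By the Cauchy–Schwarz inequality, it satisfies

$$|\eta_k|\,\|h_k\|\le c\,\|y_k\| \tag{6}$$

with $c=1$. Any choice satisfying (6) with a constant $c\geq 0$ gives

$$|\beta_k|\le(1+c)\,\frac{\|p_{k+1}\|\,\|y_k\|}{\|p_k\|^2}. \tag{7}$$

### 2.2. The Second Choice

The second formula, Equation (32) of [5], is

$$\eta_k^{2*}=\min\left\{1,\ \frac{(s_k-y_k)^Tp_{k+1}\,\|p_k\|^2}{(p_{k+1}^Th_k)(y_k^Th_k)}+\frac{p_{k+1}^Ty_k}{p_{k+1}^Th_k}\right\}. \tag{8}$$

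When the second entry attains the minimum, substitution in (5) gives Perry's parameter [9]:

$$\beta_k=\frac{(y_k-s_k)^Tp_{k+1}}{y_k^Th_k}. \tag{9}$$

**Algorithm 1** (MPRP [5]).

- **Step 0.** Choose $x_0$ and a tolerance $\epsilon\ge0$. Set $h_0=-p_0$ and $k=0$.
- **Step 1.** Stop if $\|G_k\|\le\epsilon$.
- **Step 2.** Find $t_k$ from (4) and set $x_{k+1}=x_k+s_k$.
- **Step 3.** Compute $h_{k+1}$ from (3) and (5), increase $k$ by one, and return to Step 1.

As in [5], convergence statements refer to infinite runs, in which all the quotients used are defined.

## 3. Global Convergence

Let $\Psi=\{x: g(x)\le e^{\phi}g(x_0)\}$.

**Assumption 1.** *The map $G$ is continuously differentiable with symmetric Jacobian, and $\Psi$ is bounded.*

**Lemma 1.** *In an infinite run of Algorithm 1, with any choice of $\eta_k$, all iterates lie in $\Psi$, and $t_kG_k\to0$ and $s_k\to0$.*

**Proof.** By (4), $g(x_{k+1})\le(1+\phi_k)g(x_k)\le e^{\phi_k}g(x_k)$, so $x_k\in\Psi$ for all $k$. Summing (4) and using $g\ge0$ now gives

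$$\sum_{k\ge0}\left(\zeta_1\|t_kG_k\|^2+\zeta_2\|s_k\|^2\right)\le(1+\phi e^{\phi})\,g(x_0)<\infty.\qquad\square$$

We use one fact from calculus. If $F$ is continuously differentiable, $z_k\to z$, $d_k\to d$ and $0<r_k\to0$, then

$$\frac{F(z_k+r_kd_k)-F(z_k)}{r_k}=\int_0^1F'(z_k+\theta r_kd_k)\,d_k\,d\theta\ \longrightarrow\ F'(z)d. \tag{10}$$

**Theorem 1.** *Under Assumption 1, let $\{x_k\}$ be an infinite run of Algorithm 1 with $\eta_k=\eta_k^{1*}$, or with any $\eta_k$ satisfying (6) for a constant $c$. Then $\liminf_{k\to\infty}\|\nabla g(x_k)\|=0$.*

**Proof.** A nonnegative sequence cannot keep dropping by more than one, so infinitely many $k$ satisfy

$$\|h_k\|\le1+\|h_{k+1}\|. \tag{11}$$

Since $\Psi$ is bounded, there is an infinite set $K$ of such indices along which $x_k$ converges to a point $x^*$. It suffices to show that $v=\nabla g(x^*)=J(x^*)G(x^*)$ is zero. Suppose that $v\ne0$, so that $G(x^*)\ne0$. All limits below are taken along $K$.

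By Lemma 1, the points $x_{k-1},x_k,x_{k+1}$ all tend to $x^*$. Since $G(x^*)\ne0$, the same lemma shows that $t_{k-1},t_k,t_{k+1}\to0$, and hence $\tau_k,\tau_{k+1}\to0$. Applying (10) to $G$ gives $p_k\to v$ and $p_{k+1}\to v$. Thus $y_k\to0$, and $\beta_k\to0$ by (7). From (11) and (5),

$$(1-|\beta_k|)\,\|h_k\|\le1+\|p_{k+1}\|.$$

So $h_k$ is bounded along $K$, and $h_{k+1}=-p_{k+1}+\beta_kh_k\to-v$.

For large $k\in K$ we have $t_{k+1}<1$, so the trial step $r_k=t_{k+1}/a$ failed the test (4) at iteration $k+1$. Therefore

$$\frac{g(x_{k+1}+r_kh_{k+1})-g(x_{k+1})}{r_k}>-r_k\left(\zeta_1\|G_{k+1}\|^2+\zeta_2\|h_{k+1}\|^2\right).$$

The right side tends to $0$. By (10) applied to $g$, the left side tends to $-\|v\|^2<0$, a contradiction. $\square$

**Remark 1.** The proof also covers two other readings of [5].

(a) Equations (15) and (24) there divide $p_{k+1}^Ty_k$ by $\|p_k\|$, although the square appears in its Equations (17), (26) and (33). Without the square, the factor $1+c$ in (7) becomes $\|p_k\|+c$, and $\beta_k\to0$ along $K$ as before.

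(b) One may read $\tau_k=t_k$ as recomputing $p_k$ and $h_k$ for each trial step. The rejected test then involves the direction computed with difference step $r_k$. This direction also tends to $-v$, by (10), (7) and the boundedness of $h_k$ along $K$.

## 4. A Test Problem on Which the Second Choice Fails

For $x=(u,w)\in\mathbb R^2$, let

$$G(u,w)=\left(\frac{w}{\sqrt{1+u^2}},\ \operatorname{arsinh}u\right). \tag{12}$$

This map is the gradient of $w\operatorname{arsinh}u$, so $J$ is symmetric. It is smooth, so $J$ is Lipschitz on bounded sets. Every level set of $g$ is bounded, because a bound on $g$ bounds first $u$ and then $w$. Hence all the assumptions of [5] hold. Moreover, $\det J=-1/(1+u^2)$ never vanishes, and the origin is the only solution.

**Proposition 1.** *Apply Algorithm 1 to (12) with $\eta_k=\eta_k^{2*}$, $x_0=(3,0)$ and $\epsilon\le1$. For every admissible choice of $\zeta_1,\zeta_2,a,\{\phi_k\}$ and $\{\tau_k\}$, the run is well defined and infinite, and it converges to a point where $\nabla g\ne0$.*

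**Proof.** Put $q(u)=\operatorname{arsinh}u/\sqrt{1+u^2}$. At $x=(u,0)$, direct substitution gives

$$\frac{G(x+\tau G(x))-G(x)}{\tau}=(q(u),0)=\nabla g(x)\qquad\text{for every }\tau>0.$$

The iterates therefore stay on the axis $w=0$. We write $x_k=(u_k,0)$ and treat $p_k=q(u_k)$, $h_k$, $s_k$ and $y_k$ as scalars.

For $u>0$ we have $0<q(u)<1$, since $\operatorname{arsinh}u<u$. For $u\ge2$ we have $uq(u)\ge\frac{2}{\sqrt5}\operatorname{arsinh}2>1$, so

$$q'(u)=\frac{1-uq(u)}{1+u^2}<0.$$

Also $\|G(u,0)\|>1\geq\epsilon$ for $u\ge2$, so the algorithm does not stop there.

The first step gives $u_1=3-t_0q(3)\in(2,3)$. Suppose that $u_k$ and $u_{k+1}$ are distinct and both exceed $2$, as is the case for $k=0$. Since $q$ is strictly decreasing on $[2,\infty)$, the numbers $s_k/y_k$ and $y_k/h_k$ are defined and negative. The second entry in (8) is then

$$\left(\frac{s_k}{y_k}-1\right)\frac{p_k^2}{h_k^2}+\frac{y_k}{h_k}<0.$$

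So (9) applies, and

$$h_{k+1}=-p_{k+1}+\frac{y_k-s_k}{y_k}\,p_{k+1}=-\frac{s_k}{y_k}\,p_{k+1}>0.$$

Thus $u_{k+2}>u_{k+1}>2$. By induction, the run is infinite and $2<u_1<u_2<\cdots$. By Lemma 1, the iterates lie in the bounded set $\Psi$. Hence $u_k\to u^*$ for some finite $u^*>2$, and $\|\nabla g(x_k)\|\to q(u^*)>0$. $\square$

The cause is that (8) produces the secant step here, which points uphill where $g$ is concave. Projecting $\eta_k^{2*}$ onto the interval $[-c\|y_k\|/\|h_k\|,\ c\|y_k\|/\|h_k\|]$, for a fixed $c\geq0$, enforces (6) and so restores convergence by Theorem 1. We make no claim about other modifications of (8), such as truncation at zero.

## 5. Conclusions

With its first parameter choice, the MPRP method satisfies (2) whenever the Jacobian is continuous and symmetric and the level set $\Psi$ is bounded. Selecting the subsequence by (11) removes from the earlier proof the case distinction, the convergence of $\{\|G_k\|\}$, the Lipschitz estimates and the geometric series. With the second choice as defined in [5], the method can converge to a nonstationary point, even for a smooth system with an everywhere nonsingular Jacobian.
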